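# A Necessary and Sufficient Growth Condition for the Convergence of a Hybrid Conjugate Gradient Method with the Strong Wolfe-Powell Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid conjugate gradient method PRP\*\* of Alhawarat, Mamat, Rivaie, and Salleh is globally convergent under the strong Wolfe-Powell line search with $\sigma\le 1/4$ when the level set is bounded and the gradient is Lipschitz continuous. For the same method and line search, we determine what can be guaranteed for functions that are bounded below. Suppose that, in the ball of radius $r$, the gradient is $O(L(r))$-Lipschitz and turns through a fixed angle $O(V(r))$ times along any line. For nondecreasing $L,V\ge1$, a nonincreasing weight $0<w\le1$, and dimension at least three, we prove that $\liminf\|g_k\|/w(\|x_k\|)=0$ holds for all such functions if and only if $\int^\infty w(r)^2K^{-V(r)}L(r)^{-1}\,dr/r=\infty$ for every $K>1$. For bounded level sets, continuity of the gradient is enough. We also exhibit a nonnegative polynomial and a positive convex function on which admissible steps keep the gradient away from zero.

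## 1. Introduction

Nonlinear conjugate gradient (CG) methods address the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$
where $f$ has a continuous gradient $g$. With $f_k=f(x_k)$ and $g_k=g(x_k)$, the iterates are
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
The strong Wolfe-Powell (SWP) line search accepts any $\alpha_k>0$ such that
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{3}$$
Throughout our analysis, $0<\delta<\sigma\le1/4$.

The Fletcher-Reeves (FR) formula [1], the Polak-Ribière-Polyak (PRP) formula [2], and Zhang's formula [3] are
$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad
\beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad
\beta_k^{\rm NPRP}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2}.$$

Al-Baali [4] established descent and convergence for FR under (3) with $\sigma<1/2$. Powell [5] showed that PRP can fail even with exact steps. Gilbert and Nocedal [6] obtained convergence for $\max\{\beta_k^{\rm PRP},0\}$ under the sufficient descent condition, which Dai et al. [7] weakened to descent. Both results assume a bounded level set and a Lipschitz gradient. Alhawarat et al. [8] proposed
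$$\beta_k^{\rm PRP^{**}}=\begin{cases}\beta_k^{\rm PRP},&\text{if }\|g_k\|^2>|g_k^Tg_{k-1}|,\\ \beta_k^{\rm NPRP},&\text{otherwise.}\end{cases}\tag{4}$$
Their main result [8, Theorem 7] gives $\liminf\|g_k\|=0$ for $\sigma\le1/4$ under the same two assumptions. A later convergence criterion for restricted PRP formulas appears in [9].

The bounded level set cannot simply be deleted. Dai et al. [7] showed this for PRP-type methods. Recently Diao [10] constructed, for arbitrary Wolfe constants, a function bounded below with Lipschitz gradient on which PRP escapes to infinity with $\|g_k\|=1$. On that orbit (4) coincides with PRP. These results do not locate the boundary between convergence and failure.

Our main result, Theorem 8, locates it by an integral test. The test involves the growth of the Lipschitz constant, the growth of the number of turns of the gradient along lines, and the accuracy demanded of the gradient at distance $r$. It is sufficient in every dimension and, over the corresponding class of functions, necessary for $n\ge3$. Sufficiency follows from Theorem 5, which needs no Lipschitz condition and contains [8, Theorem 7] as a special case.

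Two ingredients of the convergence proof are classical: the descent recursion of [4], and the observation of [6] that the directions of a nonconvergent run change slowly. Our counterexamples use the pattern of alternating, halving turns found in [10].

Section 2 divides the steps of the method into two cases. Section 3 contains the convergence results, Section 4 the counterexamples, and Section 5 the conclusion.

## 2. Motivation and the Scaled Hybrid Formula

Put
$$\gamma_k=\|g_k\|,\quad \theta_k=\frac{\beta_k}{\beta_k^{\rm FR}},\quad p_k=\frac{d_k}{\gamma_k^2},\quad \tau_k=\alpha_k\gamma_k^2,\quad c_k=-g_k^Tp_k.$$
Then (2) and (3) become
$$x_{k+1}=x_k+\tau_kp_k,\qquad p_{k+1}=\theta_{k+1}p_k-\frac{g_{k+1}}{\gamma_{k+1}^2},\tag{5}$$
$$f_k-f_{k+1}\ge\delta\tau_kc_k,\qquad |g_{k+1}^Tp_k|\le\sigma |c_k|.\tag{6}$$
Let $\varphi_k$ be the angle between $g_k$ and $g_{k+1}$. Formula (4) reads
$$\theta_{k+1}=\begin{cases}1-(\gamma_k/\gamma_{k+1})\cos\varphi_k,&\text{if this number lies in }(0,2),\\ 1-|\cos\varphi_k|,&\text{otherwise.}\end{cases}\tag{7}$$
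We classify the steps by the angle $\varphi_k$. This allows arbitrary switching between the two branches.

*Case A.* If $\varphi_k\le\pi/3$, both branches give
$$0\le\theta_{k+1}\le1-\tfrac12\min\{1,\gamma_k/\gamma_{k+1}\}.\tag{8}$$

*Case B.* If $\varphi_k>\pi/3$, we call step $k$ a *turning step* and use only $0\le\theta_{k+1}<2$.

Let $J(a,k)$ be the number of turning steps among $a,\dots,k-1$. Roughly speaking, a run whose gradients stay large needs a multiple of $\log r$ turning steps to reach distance $r$. On the other hand, while $f$ decreases very little the iterates stay close to a single line, and a line offers only a limited number of turns. Comparing these two facts produces the integral test.

The method itself is that of [8], without modification.

**Algorithm 1.**

*Step 1.* Choose $x_1$ and set $k=1$.

*Step 2.* If $g_k=0$, stop. Otherwise form $d_k$ by (2) and (4).

*Step 3.* Choose any $\alpha_k>0$ satisfying (3) and form $x_{k+1}$.

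*Step 4.* Increase $k$ by one and return to Step 2.

A *run* is any sequence produced in this way. A run that does not stop is called *infinite*.

## 3. The Global Convergence Properties of PRP\*\* without Bounded Level Sets

A *turn* of a finite sequence of nonzero vectors is a pair of consecutive vectors making an angle greater than $\pi/6$. For $S\subset\mathbb R^n$, consider nonstationary points $z_0,\dots,z_m\in S$ lying in this order on a line, with repetitions allowed. Let $T(S)$ be the supremum, over all such sequences, of the number of turns of $g(z_0),\dots,g(z_m)$.

Write
$$X=\{x:f(x)\le f_1\},\qquad N=\{z:\operatorname{dist}(z,X)\le1\},\qquad B_r=\{x:\|x\|\le r\}.$$
In the following assumptions, $w,\rho:[0,\infty)\to(0,1]$ are nonincreasing and $V:[0,\infty)\to\{0,1,2,\dots\}$ is nondecreasing.

**Assumption 1.** The function $f$ is continuously differentiable and bounded below. We put $\Delta=f_1-\inf f$.

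**Assumption 2.** For every $r\ge1$, we have $\|g(z)-g(x)\|\le w(r)/4$ whenever $x,z\in N\cap B_r$ and $\|z-x\|\le\rho(r)$.

**Assumption 3.** For every $r\ge1$, we have $T(\{z\in N\cap B_r:\|g(z)\|\ge w(r)/2\})\le V(r)$.

At $\sigma=1/4$ the usual recursion does not give a uniform sufficient descent constant. The next lemma serves in its place.

**Lemma 2.** *Under Assumption 1, Algorithm 1 is well defined and $0<c_k<2$. If $a=1$ or $c_{a-1}\le1$, then*
$$c_k\ge2^{-1-J(a,k)}\qquad(k\ge a).\tag{9}$$

*Proof.* Let $\mu_k=1-|c_k-1|=\min\{c_k,2-c_k\}$, so that $\mu_1=1$. If $\mu_k>0$, then $d_k$ is a descent direction, and an SWP step exists because $f$ is bounded below. By (5), $c_{k+1}=1-\theta_{k+1}g_{k+1}^Tp_k$. Hence (6) gives
$$\mu_{k+1}\ge1-\tfrac14\theta_{k+1}c_k\ge1-\tfrac12c_k\ge\tfrac12\mu_k>0.$$
The first inequality also gives $\mu_{k+1}\ge1/2$ if $c_k\le1$ or if step $k$ is in Case A. Thus $\mu_a\ge1/2$, and $\mu_k\ge2^{-1-J(a,k)}$ follows by induction. $\square$

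**Lemma 3.** *Suppose $\gamma_k\ge\varepsilon>0$ for $a\le k\le b$. Let $\|q_a\|\le2/\varepsilon$ and $q_{k+1}=\theta_{k+1}q_k-g_{k+1}/\gamma_{k+1}^2$. Then*
$$\|q_k\|\le\frac2\varepsilon\,3^{J(a,k)}\qquad(a\le k\le b).$$

*Proof.* Suppose $\|q_k\|\le A$, where $A\ge2/\varepsilon$. In Case A, (8) gives $\theta_{k+1}\le1-\varepsilon/(2\gamma_{k+1})$, so
$$\|q_{k+1}\|\le A-\frac{\varepsilon A}{2\gamma_{k+1}}+\frac1{\gamma_{k+1}}\le A.$$
In Case B, $\|q_{k+1}\|\le2A+1/\varepsilon\le3A$. $\square$

We now show that many turning steps force a definite decrease of $f$.

**Lemma 4.** *Let Assumptions 1–3 hold. Fix $R\ge1$ and put $\varepsilon=w(R)$ and $M=2V(R)+3$. Suppose that $J(a,b)=M$, and that $\|x_k\|\le R-1$ and $\gamma_k\ge\varepsilon$ for $a\le k\le b$. Then*
$$f_a-f_b\ge\frac{\delta\,\varepsilon\,\rho(R)}{4\cdot6^M}.\tag{10}$$

*Proof.* We first find $a\le a'<b'\le b$ such that
$$J(a',b')\ge V(R)+1,\qquad c_k\ge2^{-1-M}\quad(a'\le k<b').\tag{11}$$
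If $c_k>1$ for all $a\le k<b$, take the whole interval. Otherwise let $l$ be the first of these indices with $c_l\le1$. The bound on $c_k$ holds for $a\le k<l$ by the choice of $l$, and for $l<k<b$ by Lemma 2. Since $J(a,l)+J(l+1,b)\ge2V(R)+2$, one of $[a,l]$ and $[l+1,b]$ satisfies (11).

For $a'\le k\le b'$ put
$$\Theta_k=\prod_{i=a'+1}^k\theta_i,\qquad q_k=p_k-\Theta_kp_{a'},\qquad z_k=x_{a'}+\Big(\sum_{i=a'}^{k-1}\tau_i\Theta_i\Big)p_{a'}.$$
Since $\Theta_i\ge0$, the points $z_k$ lie in order on a line. The vectors $q_k$ satisfy the recursion of Lemma 3 with $q_{a'}=0$. That lemma, (6), and (11) give
$$\|x_k-z_k\|\le\sum_{i=a'}^{b'-1}\tau_i\|q_i\|\le\frac{2\cdot3^M}{\varepsilon}\cdot\frac{2^{M+1}}{\delta}(f_a-f_b).$$

Suppose (10) fails. Then $\|x_k-z_k\|<\rho(R)\le1$, so $z_k\in N\cap B_R$. By Assumption 2, $\|g(z_k)-g_k\|\le\varepsilon/4$. Hence $\|g(z_k)\|\ge\varepsilon/2$, and the angle between $g(z_k)$ and $g_k$ is at most $\arcsin(1/4)<\pi/12$.

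Each turning step in $[a',b')$ therefore yields an angle greater than $\pi/3-\pi/6$ between $g(z_k)$ and $g(z_{k+1})$. By (11) there are more than $V(R)$ such turns, contrary to Assumption 3. $\square$

**Theorem 5.** *Let Assumptions 1–3 hold, let $0<\delta<\sigma\le1/4$, and suppose that*
$$\int_1^\infty\frac{w(r)\rho(r)}{40^{V(r)}}\,\frac{dr}r=\infty.\tag{12}$$
*Then every run of Algorithm 1 from $x_1$ reaches an iterate with $\|g_k\|<w(\|x_k\|)$.*

*Proof.* Suppose that $\gamma_k\ge w(\|x_k\|)$ for all $k$. Put
$$W=w\rho\,40^{-V},\qquad R_i=6^{2^{i+3}},\qquad M_i=2V(R_i)+3.$$
Since $W$ is nonincreasing, (12) implies $\sum_i2^iW(R_i)=\infty$. Call $i$ *regular* if
$$w(R_i)\ge R_i^{-1/2},\qquad M_i\le2^i,\qquad \|x_1\|+\frac{4\Delta}{\delta}R_i^{3/4}\le R_i-1.$$
If the first condition fails, then $W(R_i)\le R_i^{-1/2}$. If the second fails, then $W(R_i)\le40^{(3-2^i)/2}$. The third fails only finitely often. Consequently
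$$\sum_{i\ \rm regular}2^iW(R_i)=\infty.\tag{13}$$

For regular $i$ we claim that
$$J(1,k)\le2^{i+1}\quad\Longrightarrow\quad\|x_k\|\le R_i-1\ \text{ and }\ \gamma_k\ge w(R_i).\tag{14}$$
We use induction on $k$. Let $J(1,k)\le2^{i+1}$ and suppose the conclusion holds at all $l<k$. Apply (6), Lemma 2 with $a=1$, and Lemma 3 with $q_l=p_l$. For $l<k$ we obtain
$$\|x_{l+1}-x_l\|\le\frac{4\cdot6^{J(1,l)}}{\delta\,w(R_i)}(f_l-f_{l+1})\le\frac4\delta R_i^{3/4}(f_l-f_{l+1}).\tag{15}$$
Summing gives $\|x_k\|\le R_i-1$, and then $\gamma_k\ge w(\|x_k\|)\ge w(R_i)$. This proves (14).

*Case 1 (finitely many turning steps).* Choose a regular $i$ such that $2^{i+1}$ exceeds their number. Then (15) holds for all $l$, so $x_k$ converges and $g_{k+1}-g_k\to0$. By Lemmas 2 and 3, $c_k$ is bounded away from zero and $p_k$ is bounded. This contradicts the inequality $(g_{k+1}-g_k)^Tp_k\ge(1-\sigma)c_k$, which follows from (6).

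*Case 2 (infinitely many turning steps).* Number the turning steps consecutively. For regular $i$, those numbered $2^i+1,\dots,2^{i+1}$ provide $\lfloor2^i/M_i\rfloor\ge2^i/(2M_i)$ disjoint intervals of steps, each containing $M_i$ turning steps and beginning and ending with one. By (14), Lemma 4 applies to each interval with $R=R_i$. Their total decrease is at least
$$\frac{\delta\,2^iw(R_i)\rho(R_i)}{1728\,(2V(R_i)+3)\,36^{V(R_i)}}\ge c\,2^iW(R_i).$$
Here $c>0$ depends only on $\delta$, because $(2V+3)(36/40)^V$ is bounded. Intervals belonging to different $i$ are disjoint. Hence (13) gives $f_k\to-\infty$, a contradiction. $\square$

**Corollary 6.** *If $f$ is continuously differentiable and $X$ is bounded, every infinite run satisfies $\liminf\|g_k\|=0$.*

*Proof.* The function $f$ is bounded below and $N$ is compact. Take $w\equiv\varepsilon\in(0,1]$. Uniform continuity of $g$ on $N$ gives Assumption 2 with constant $\rho$.

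Two vectors of norm at least $\varepsilon/2$ that form a turn differ by more than $\varepsilon/4$. The corresponding points of $N$ are therefore more than $\rho$ apart. Thus Assumption 3 holds with $V\equiv\lceil\operatorname{diam}N/\rho\rceil$, and (12) holds. Since $\varepsilon$ is arbitrary and no $g_k$ vanishes, the result follows. $\square$

The next lemma supplies functions with boundedly many turns. "Definable" refers to a fixed o-minimal expansion of the real field; semialgebraic sets and maps are examples. We use the uniform finiteness theorem [11, Chapter 3]: the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

**Lemma 7.** *For a definable family of maps $G_a:\mathbb R\to\mathbb R^n$, the number of turns of any sequence of nonzero values $G_a(t_0),\dots,G_a(t_m)$ with $t_0\le\dots\le t_m$ is bounded by a constant depending only on the family. In particular, $T(\mathbb R^n)<\infty$ for every definable $C^1$ function.*

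*Proof.* Partition the unit sphere into finitely many semialgebraic sets $S_j$ of angular diameter at most $\pi/6$. The connected components of the sets
$$\{t:G_a(t)\ne0,\ G_a(t)/\|G_a(t)\|\in S_j\}$$
are disjoint intervals, and their total number is bounded independently of $a$. Each turn passes from one such interval to a later one. For the last assertion, use the definable family $t\mapsto g(x+tu)$. $\square$

For nondecreasing $L,V:[0,\infty)\to[1,\infty)$, let $\mathcal F_n(L,V)$ consist of the $C^1$ functions on $\mathbb R^n$ that are bounded below and admit a constant $C\ge1$ such that, for all $r\ge1$,
$$g\text{ is }CL(r)\text{-Lipschitz on }B_r,\qquad T(B_r)\le CV(r).$$
We can now state the main result.

**Theorem 8.** *Let $0<\delta<\sigma\le1/4$. Let $L,V$ be as above, and let $w:[0,\infty)\to(0,1]$ be nonincreasing. For $n\ge3$ the following are equivalent.*

*(I) Every infinite run of Algorithm 1 on every $f\in\mathcal F_n(L,V)$ satisfies*
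$$\liminf_{k\to\infty}\frac{\|g_k\|}{w(\|x_k\|)}=0.$$

*(II) For every $K>1$,*
$$\int_1^\infty\frac{w(r)^2}{K^{V(r)}L(r)}\,\frac{dr}r=\infty.\tag{16}$$

*The implication from (II) to (I) holds for every $n$.*

*Proof that (II) implies (I).* Fix $\varepsilon\in(0,1]$. Assumptions 2 and 3 hold with $\varepsilon w$, $\varepsilon w/(4CL)$, and $\lfloor CV\rfloor$ in place of $w$, $\rho$, and $V$. Condition (16) with $K=40^C$ gives (12). By Theorem 5, $\|g_k\|<\varepsilon w(\|x_k\|)$ for some $k$. Since $\varepsilon$ is arbitrary and no $g_k$ vanishes, (I) follows. $\square$

The converse is proved in Section 4.1.

## 4. Counterexamples and Discussions

### 4.1. Necessity of the integral condition

*Proof that (I) implies (II) in Theorem 8.* Suppose the integral in (16) is finite for some $K>1$. We construct $f\in\mathcal F_3(L,V)$ and an infinite run with $\|g_k\|\ge w(\|x_k\|)$ for $k\ge2$. For $n>3$, it suffices to let $f$ be independent of the remaining variables. We denote the first two coordinates by $t$ and $y$, and the corresponding unit vectors by $e_1$ and $e_2$.

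*Step 1 (parameters).* Define
$$\Gamma_j=\max_{0\le i\le j}\left(\tfrac34\right)^{j-i}w(2^i),\qquad \ell_j=\max_{0\le i\le j}\frac{(3/4)^{j-i}}{L(2^i)},\qquad \rho_j=\Gamma_j\ell_j,\qquad \omega_j=2^{-j}\rho_j.$$
These sequences are nonincreasing and at most $1$. Moreover, $\Gamma_{j+1}\ge\frac34\Gamma_j$ and $\rho_{j+1}\ge\frac12\rho_j$.

By monotonicity, $\sum_jw(2^j)^2K^{-V(2^j)}/L(2^j)<\infty$. If $a_j>0$, $b_j>0$ is nonincreasing, and $0<\kappa<1$, then
$$\sum_jb_j\max_{i\le j}\kappa^{j-i}a_i\le\frac1{1-\kappa}\sum_ia_ib_i.$$
Applying this twice gives $\sum_j\Gamma_j\rho_jK^{-V(2^j)}<\infty$.

For $j\ge1$, let $m_j$ be the least even integer with $2^{m_j}\ge64\min\{K^{V(2^j)},j^2\}$. Then $m_j=O(\log j)$ and
$$m_j=O(V(2^j)),\qquad \sum_j\Gamma_j\rho_j2^{-m_j}<\infty.\tag{17}$$
Choose $j_0$ so that
$$\sum_{j\ge j_0}6m_j2^{-j}\le1.\tag{18}$$
Since $m_j\ge6$, this also gives $\sum_{j\ge j_0}\omega_j\le1/10$.

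*Step 2 (gradients and directions).* We shall always choose $g_{k+1}\perp p_k$, so that $c_k=1$. For $k\ge2$, let $\psi_k$ be the angle between $p_{k-1}$ and $p_k$. By (5),
$$\|p_k\|=\frac1{\gamma_k\sin\psi_k}.\tag{19}$$
The projection of $-g_k$ onto $p_k^\perp$ is $\gamma_k\cos\psi_k\,\nu_k$ for a unit vector $\nu_k$. If $g_{k+1}=-\gamma_{k+1}\xi$ with $\xi\perp p_k$ a unit vector, then (7) and (5) give
$$\theta_{k+1}=1-\frac{\gamma_k\cos\psi_k}{\gamma_{k+1}}\,\xi^T\nu_k,\qquad \tan\psi_{k+1}=\frac{\gamma_k\sin\psi_k}{\gamma_{k+1}\theta_{k+1}},\tag{20}$$
provided that the first expression lies in $(0,2)$. The direction then rotates towards $\xi$ through the angle $\psi_{k+1}$.

Divide the indices $k\ge2$ into consecutive groups $j=j_0,j_0+1,\dots$, with $m_j+1$ indices in group $j$. All gradients of group $j$ will have norm $\Gamma_j$. Its first gradient will be $-\Gamma_j\xi_j$, and its first angle will be $\omega_j$.

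Start with $g_1=-\Gamma_{j_0}\tan\omega_{j_0}\,e_1$ and $\xi_{j_0}=e_2$. Then $\theta_2=1$ and $\psi_2=\omega_{j_0}$.

Inside a group take $\xi=-\nu_k$. By (20),
$$\theta_{k+1}=1+\cos\psi_k\in(1,2),\qquad\psi_{k+1}=\psi_k/2.$$
As in [10], these rotations lie in one plane and alternate in sense. Thus, if $u$ is the unit direction preceding group $j$, all unit directions in the group have the form
$$u\cos s+\xi_j\sin s,\qquad \omega_j/2\le s\le\omega_j.\tag{21}$$
In particular, every direction is within the angle $1/10$ of $e_1$.

Now let $k$ be the last index of group $j$. Then $\psi_k=2^{-m_j}\omega_j$. Since $m_j$ is even, $\nu_k$ is obtained from $\xi_j$ by a rotation through at most $\omega_j$. Put
$$\theta=\frac{\Gamma_j\sin\psi_k}{\Gamma_{j+1}\tan\omega_{j+1}},\qquad\text{so that}\qquad \sin\psi_k\le\theta\le\tfrac43\cdot4\cdot2^{-m_j}\le\tfrac1{12}.$$
Because $1-\sin\psi_k\le\cos\psi_k$, there is $\phi\in[0,\pi/2)$ with
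$$\cos\phi=\frac{(1-\theta)\Gamma_{j+1}}{\Gamma_j\cos\psi_k}\in\left[\tfrac{11}{16},1\right].$$
Among the unit vectors of $p_k^\perp$ making the angle $\phi$ with $\nu_k$, choose $\xi_{j+1}$ with the largest $y$-component. Then (20) gives $\theta_{k+1}=\theta$ and $\psi_{k+1}=\omega_{j+1}$, as required.

*Step 3 (slopes).* In the last choice, let $\alpha$ be the angle between $\nu_k$ and the projection of $e_2$ onto $p_k^\perp$. This projection has norm at least $0.99$, and $\xi_{j+1}$ makes the angle $|\alpha-\phi|\le\max\{\alpha,\phi\}$ with it. Hence
$$(\xi_{j+1})_y\ge\min\{(\nu_k)_y,\,0.6\}\ge\min\{(\xi_j)_y-\omega_j,\,0.6\}.$$
It follows that $(\xi_j)_y\ge1/2$ for all $j$.

Call $p_y/p_t$ the *slope* of a vector $p$. For $0\le s\le\omega_j$, the derivative of the slope of $u\cos s+\xi_j\sin s$ is
$$\frac{(\xi_j)_yu_t-u_y(\xi_j)_t}{(u_t\cos s+(\xi_j)_t\sin s)^2}\in\left[\tfrac14,2\right].$$
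Let $v_j$ be the slope of the last direction in group $j$, and let $v_{j_0-1}=0$. By (21), every slope in group $j$ lies in
$$[\,v_{j-1}+\omega_j/8,\ v_{j-1}+2\omega_j\,].\tag{22}$$

*Step 4 (the iterates and the function).* Set $x_1=2^{j_0}e_1$ and $x_{k+1}=x_k+\tau_kp_k$. If $k$ is last in group $j$, choose $\tau_k$ so that $t$ increases by $2^{j+9}$; call this a *long* step. In all other, *short*, steps let $t$ increase by $3$.

By (19), a short step of group $j$ has $\tau_k\le6\cdot2^{-j}$, and its long step has $\tau_k\le2^{10}\Gamma_j\rho_j2^{-m_j}$. Thus $\sum\tau_k<\infty$ by (17) and (18).

Let $t_k$ be the first coordinate of $x_k$. Choose a nonincreasing $C^2$ function $h$ that is constant for $t\le t_1$ and equals $\sum_{l\ge k}\tau_l$ on $[t_k-1,t_k+1]$. The gaps between these intervals have length at least $1$, so we may take $h''$ bounded.

Let $D_k$ be the ball with centre $x_k$ and radius $\varrho_k$, where $\varrho_1=1$ and $\varrho_k=\rho_j$ in group $j$. These balls are disjoint. Define
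$$f(x)=h(t)+\sum_k\Big(1-\frac{\|x-x_k\|^2}{\varrho_k^2}\Big)_+^3\,g_k^T(x-x_k).$$
This function is bounded and $C^2$, with $\nabla f(x_k)=g_k$ and $f_k-f_{k+1}=\tau_k$. Since $c_k=1$ and $g_{k+1}\perp p_k$, conditions (6) hold. We have obtained an infinite run of Algorithm 1.

The balls of group $j$ lie in $\{\|x\|\ge2^j\}$. In that group, therefore,
$$\|g_k\|=\Gamma_j\ge w(2^j)\ge w(\|x_k\|).$$
On those balls the Hessian is $O(\Gamma_j/\rho_j)=O(1/\ell_j)=O(L(2^j))$, and elsewhere it is bounded. Hence $g$ is $O(L(r))$-Lipschitz on $B_r$.

*Step 5 (counting turns).* We claim that no line meets balls from three different groups. Let $x',x'',x'''$ be iterates in groups $i<j<l$, and define the height
$$H(x)=y-\tfrac12(v_{j-1}+v_j)\,t.$$

Consider the steps from $x'$ to $x''$. By (22), every long step lowers $H$. The long step of group $i$ lowers it by at least $2^{i+9}\omega_{i+1}/16\ge8\rho_i$. A short step of a group $i'\in[i,j]$ raises $H$ by at most $6\omega_{i'}$, and by (18) these increases total at most $\rho_i$. Hence
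$$H(x')-H(x'')\ge7\rho_i.$$

Next consider the steps from $x''$ to $x'''$. The short steps of group $j$ lower $H$ by at most $6m_j\omega_j\le\rho_j$ in total. Its long step raises $H$ by at least $2^{j+9}\omega_j/16=32\rho_j$, and all later steps raise $H$. Hence
$$H(x''')-H(x'')\ge31\rho_j.$$

Now $H$ is $2$-Lipschitz and $\rho_i\ge\rho_j\ge\rho_l$. So every value of $H$ on the middle ball is smaller than every value on the other two. A line meeting all three would meet them in the order of their $t$-coordinates, which is impossible because $H$ is affine. This proves the claim.

By (17), a line therefore meets $O(V(r))$ of the balls $D_k$ inside $B_r$. Within one ball, $g$ restricted to the line is a polynomial curve of degree at most six. Such curves form a semialgebraic family, so Lemma 7 bounds the number of turns there by an absolute constant. Outside the balls, $g$ is a nonnegative multiple of $-e_1$. Passing between these portions of the line adds at most two turns per ball.

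Hence $T(B_r)=O(V(r))$. Thus $f\in\mathcal F_3(L,V)$, and (I) fails. $\square$

### 4.2. Explicit thresholds

Theorem 8 has the following consequences. The statements of failure are for $n\ge3$.

1. **Growth of the Lipschitz constant.** Let $V=1$ and $L(r)=\log^q(e+r)$ with $q\ge0$. Then $\liminf\|g_k\|=0$ is guaranteed on $\mathcal F_n(L,1)$ exactly when $q\le1$.

2. **Strength of the conclusion.** In the same class with $0\le q\le1$, every infinite run satisfies
$$\liminf_{k\to\infty}\ \big(\log(e+\|x_k\|)\big)^{(1-q)/2}\,\|g_k\|=0,$$
and no larger exponent is valid for the whole class. By Lemma 7, the class contains every definable $C^1$ function that is bounded below and has this Lipschitz growth.

3. **Growth of the number of turns.** Let $f$ be bounded below with Lipschitz gradient. Then $T(B_r)=o(\log\log r)$ guarantees $\liminf\|g_k\|=0$, whereas $T(B_r)=O(\log\log r)$ does not.

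### 4.3. A polynomial example and a convex example

Failure also occurs for elementary functions of two variables. Put $b_k=2^{3/2-k}$.

**Lemma 9.** *Let $x_k=(t_k,(-1)^k\eta_k)$ with $\eta_k>0$. Suppose that, for all $k\ge1$,*
$$g(x_k)=(-b_k,(-1)^k),\qquad b_{k+1}(t_{k+1}-t_k)=\eta_k+\eta_{k+1}\le f_k-f_{k+1}.\tag{23}$$
*Then $\{x_k\}$ is a run of Algorithm 1, and $g_{k+1}^Td_k=0$ for all $k$.*

*Proof.* The step $s_k=x_{k+1}-x_k$ is a positive multiple of $(1,(-1)^{k+1}b_{k+1})$. Therefore $g_{k+1}^Ts_k=0$ and $g_k^Ts_k=-3(\eta_k+\eta_{k+1})$. Since $\delta<1/3$, conditions (3) follow once we show that $d_k$ is a positive multiple of $s_k$.

This holds for $d_1=(\sqrt2,1)$. Suppose it holds up to index $k-1$, where $k\ge2$. Since $g_k^Tg_{k-1}=2b_k^2-1\in(-1,0]$, formula (4) selects PRP. Using $g_k^Td_{k-1}=0$ and $g_{k-1}^Td_{k-1}=-\gamma_{k-1}^2$, we obtain
$$d_k^T(g_k-g_{k-1})=0,\qquad g_k^Td_k=-\gamma_k^2.$$
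But $g_k-g_{k-1}=-2g_{k+1}$. Thus $d_k$ and $s_k$ are descent directions in the plane orthogonal to $g_{k+1}$, and they are positive multiples of each other. $\square$

**Example 10 (a nonnegative polynomial).** Let
$$f(t,y)=(ty-t^5y^3)^2.$$
For $t>0$ we have $f=t^{-2}F(t^2y)$, where $F(z)=z^2(1-z^2)^2$. Put $\lambda=2^{1/3}$ and $A=(1+\lambda^{-2})/(\lambda-1)$. Since $zF'(z)/F(z)=(2-6z^2)/(1-z^2)$, there is $z\in(0,1/\sqrt3)$ with $F(z)=(1+A)zF'(z)$. Set
$$t_k=(2Az/b_k)^{1/3},\qquad\eta_k=z/t_k^2.$$
Dividing $f$ by $F'(z)>0$ does not change its runs. After this division, $g(x_k)=(-b_k,(-1)^k)$ and $f_k=(1+A)\eta_k$. Furthermore,
$$b_{k+1}(t_{k+1}-t_k)=A(\lambda-1)\eta_k=\eta_k+\eta_{k+1}.$$
The decrease $(1+A)(1-\lambda^{-2})\eta_k$ exceeds this number because $1-\lambda^{-2}>\lambda-1$. So (23) holds, and the gradients stay away from zero.

**Example 11 (a convex function with exact line search).** Let $h(t)=\sqrt2/t$ for $t\ge1$ and $h(t)=\sqrt2(2-t)$ for $t\le1$. Define
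$$f(t,y)=\max_{|z|\le1}\Big\{zy+h(t)\Big(1+\frac{1-z^2}{20}\Big)\Big\}.$$
This function is positive, convex, and semialgebraic. It is $C^1$ because the maximizer is unique. It equals $h(t)+|y|$ wherever $|y|\ge h(t)/10$.

Take $t_k=2^{(k-1)/2}$ and $\eta_k=(3-2\sqrt2)/t_k$, so that $\eta_k>h(t_k)/10$. The equalities in (23) follow by substitution. The inequality holds because $\eta_k$ decreases and, by convexity, $h(t_k)-h(t_{k+1})\ge b_{k+1}(t_{k+1}-t_k)$. Every step of this run minimizes $f$ along its line, yet $\|g_k\|\ge1$.

In both examples $f_k\to\inf f=0$. What fails is the convergence of the gradient, on which the usual stopping test relies.

## 5. Conclusion

For the unmodified PRP\*\* method with the SWP line search and $\sigma\le1/4$, the bounded level set and the Lipschitz gradient of [8] can be replaced by boundedness below and one integral condition at infinity. On bounded level sets, continuous differentiability suffices. On the classes $\mathcal F_n(L,V)$ with $n\ge3$, condition (16) decides exactly which nonincreasing weights $w$ allow the conclusion $\liminf\|g_k\|/w(\|x_k\|)=0$. We have not optimized the constant $40$ in Theorem 5, and we do not prove the necessity of (16) for $n=2$.

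## References

[1] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[2] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue française d'informatique et de recherche opérationnelle*, vol. 3, pp. 35–43, 1969.

[3] L. Zhang, "An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation," *Applied Mathematics and Computation*, vol. 215, pp. 2269–2274, 2009.

[4] M. Al-Baali, "Descent property and global convergence of the Fletcher-Reeves method with inexact line search," *IMA Journal of Numerical Analysis*, vol. 5, pp. 121–124, 1985.

[5] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, Springer, 1984.

[6] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

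[7] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM Journal on Optimization*, vol. 10, pp. 345–358, 1999.

[8] A. Alhawarat, M. Mamat, M. Rivaie, and Z. Salleh, "An efficient hybrid conjugate gradient method with the strong Wolfe-Powell line search," *Mathematical Problems in Engineering*, vol. 2015, 2015.

[9] O. O. O. Yousif, M. A. Y. Mohammed, M. A. Saleh, and M. K. Elbashir, "A criterion for the global convergence of conjugate gradient methods under strong Wolfe line search," *Journal of King Saud University – Science*, vol. 34, article 102281, 2022.

[10] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
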